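# Efficiency of the Markov Missing Graph: A Short Proof by Crossing the Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the efficiency theorem of Yang and Chen (2025) for the Markov missing graph (MMG). The proof evaluates the doubly robust score at the regression function of one distribution and the odds of another. This single score is unbiased under both distributions, so the change in the parameter is exactly the change in its mean. The efficient influence function then follows from one pointwise inequality, without differentiating either nuisance function or assuming that anything in the score is bounded. For completeness, we also prove identification, multiple robustness, and recovery under missing completely at random, where we repair a step in the original variance comparison.

**Keywords:** efficient influence function, missing not at random, multiple robustness, undirected graph

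## 1. Introduction

Inference with nonmonotone missing data requires an assumption that links unobserved values to observed ones. The complete-case missing value assumption (Little, 1993) is a classical choice. Robust estimators are available for it (Tchetgen Tchetgen et al., 2018) and for an available-case variant (Cheng et al., 2022). Yang and Chen (2025) introduced the Markov missing graph (MMG) and the principle of available information (PAI), which localize such an assumption along an undirected graph. Their Theorem 6 gives the efficient influence function (EIF) for a mean, and their Theorem 7 shows that the resulting estimator is multiply robust. This efficiency theory accounts for most of their proofs, and we take it as their main result.

The EIF has the augmented weighting form of Robins et al. (1994), and there are several ways to derive functions of this form. Yang and Chen (2025) expand the perturbed odds to first order and integrate the expansion. Another direct method factors the likelihood and differentiates each factor (Hahn, 1998; Levy, 2019). The quickest calculations use point masses or treat the data as discrete (Hines et al., 2022; Kennedy, 2022). For general data they produce a candidate, which is then verified, for example by showing that a remainder containing both perturbed nuisance functions has derivative zero. Robins et al. (2008) and Rotnitzky et al. (2021) treat whole classes of doubly robust functionals. More recently, Chen et al. (2026) deduce pathwise differentiability from Neyman orthogonality, assuming among other things that the nuisance functions are differentiable along submodels.

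In this paper, we avoid both the differentiation and the product remainder. The regression function is never perturbed. The only fact needed about the perturbed odds is that a ratio changes by a factor close to one when its numerator and denominator do.

The double robustness identity that we use is classical (Scharfstein et al., 1999; Robins et al., 2008). The closest earlier argument known to us is the proof of Proposition 1 of Rotnitzky et al. (2021). It also uses exact unbiasedness when one nuisance function is correct, but it presupposes differentiability and splits the derivative along a variation independent parameterization. Evaluating an objective at a crossed pair of solutions is also familiar from envelope theorems for saddle points (Milgrom and Segal, 2002).

*Main Results.*

- We prove the EIF theorem, with an explicit error bound, whenever an EIF exists (Theorem 3). This is the simplification that we contribute.
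- We deduce multiple robustness by the standard product-bias argument, from a subset of the original assumptions (Theorem 4).
- We prove the comparison with complete-case analysis under missing completely at random (MCAR), and determine when it is strict (Theorem 5).

*Outline.* Section 2 recalls the model and its identification. Section 3 states the efficiency results, and Section 4 discusses the method. Appendix A contains all proofs, none of which relies on a result of Yang and Chen (2025). Appendix B treats general submodels.

### 1.1 Notations and Graph Theory

The study vector is $X\in\mathbb R^d$, and $R\in\{0,1\}^d$ marks its observed coordinates. We write $P$ for the law of the observed data $(R,X_R)$, $Pf$ for the mean of $f$, and $\mathbb P_n$ for the empirical law of $n$ independent observations. The expectation $\mathbb E$ and the $L_2$ norm $\|\cdot\|$ refer to the law of $(X,R)$.

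Fix an undirected graph $G$ on $\{1,\dots,d\}$. For a nonempty connected set $s$, let $N(s)$ consist of the vertices outside $s$ that are adjacent to $s$. Put

$$
Z_s=X_{N(s)},\qquad A_s=I(R_s=0,\ R_{N(s)}=1),\qquad D_s=I(R_s=1,\ R_{N(s)}=1).
$$

Thus $A_s=1$ exactly when $s$ is a connected component of the missing set. We call units with $A_s=1$ *recipients* and units with $D_s=1$ *donors*. Sums over $s$ run over the connected sets containing vertex 1. For any two such sets $s,t$,

$$
A_sD_t=0,\qquad\text{and}\qquad R_1+\sum_sA_s=1. \tag{1}
$$

## 2. Markov Missing Graph

Let $\mathcal C(r)$ be the collection of connected components of the missing set $\bar r$ of a pattern $r$. The model consists of two restrictions.

**Markov property.** Each component is imputed independently from its boundary:

$$
p(x_{\bar r}\mid x_r,R=r)=\prod_{s\in\mathcal C(r)}p(x_s\mid x_{N(s)},R=r). \tag{2}
$$

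**Principle of available information.** Each factor is borrowed from the donors:

$$
p(x_s\mid x_{N(s)},R=r)=q_s(x_s\mid x_{N(s)}):=p(x_s\mid x_{N(s)},D_s=1). \tag{3}
$$

For (3) to have a meaning, donors must exist wherever recipients do. We therefore assume *overlap* throughout: for each connected $s$, the measure $P(A_s=1,Z_s\in\cdot)$ has a density $\mathcal O_s$ with respect to $P(D_s=1,Z_s\in\cdot)$. This density is the odds

$$
\mathcal O_s(z)=\frac{P(A_s=1\mid Z_s=z)}{P(D_s=1\mid Z_s=z)},
$$

whose existence is implicit in Yang and Chen (2025).

**Theorem 1 (Identification).** *Every observed-data law with overlap is the margin of exactly one full-data law satisfying (2) and (3).*

This is Theorem 1 of Yang and Chen (2025). Its proof is a substitution, and we claim no simplification of it.

**Example 1.** Take the chain $X_1-X_2-X_3$. For $s=\{1\}$, the boundary variable is $X_2$, the recipients have $R\in\{010,011\}$, and the donors have $R\in\{110,111\}$. For $s=\{1,2\}$ and $s=\{1,2,3\}$, the recipients have $R=001$ and $R=000$, respectively, and the donors are the complete cases.

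## 3. Efficiency Theory

Write $Y=X_1$ and assume $\mathbb E|Y|<\infty$. By (1), the target parameter is

$$
\mu=\mathbb EY=P[R_1Y]+\sum_s\mu_s,\qquad \mu_s=\mathbb E[A_sY].
$$

Theorem 1 makes each $\mu_s$ a functional $\mu_s(P)$ of the observed-data law.

### 3.1 Regression Adjustment and Inverse Probability Weighting

Let $m_s(z)=\mathbb E[Y\mid Z_s=z,D_s=1]$. For functions $a,b$ of $Z_s$, define the score

$$
L_s(a,b)=A_s\,a+D_s\,b\,(Y-a).
$$

It depends only on the observed data. It gives regression adjustment at $(m_s,0)$ and inverse probability weighting at $(0,\mathcal O_s)$. The following classical fact says that one correct argument suffices.

**Lemma 2 (Double robustness).** *If $A_sa$ and $D_sbY$ are integrable, then*

$$
P\,L_s(m_s,b)=\mu_s(P)=P\,L_s(a,\mathcal O_s).
$$

### 3.2 Efficient Influence Function

Like Yang and Chen (2025), we use the submodels

$$
dP_\epsilon=(1+\epsilon g)\,dP,\qquad Pg=0. \tag{4}
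$$

These are probability laws for small $\epsilon$ of both signs only if $g$ is bounded, so we rescale to $|g|\le1$. There is no loss in taking $g$ to be a function of the observed data, since a full-data tilt by $g$ induces (4) with $\mathbb E[g\mid R,X_R]$.

Bounded mean-zero functions are dense in the space $L_2^0(P)$ of square-integrable mean-zero functions. Hence at most one $\phi\in L_2^0(P)$ satisfies

$$
\frac{d}{d\epsilon}\mu_s(P_\epsilon)\Big|_{\epsilon=0}=P[g\phi]\qquad\text{for every }g.
$$

Such a $\phi$ is the EIF (van der Vaart, 2000, Section 25.3).

**Theorem 3 (Efficient influence function).** *Let*

$$
L_s^0=L_s(m_s,\mathcal O_s)=Y\mathcal O_sD_s+m_s(A_s-\mathcal O_sD_s).
$$

*For every submodel (4) and $0<|\epsilon|<1$,*

$$
\left|\frac{\mu_s(P_\epsilon)-\mu_s(P)}{\epsilon}-P\big[g(L_s^0-\mu_s)\big]\right|\le\frac{2|\epsilon|}{1-|\epsilon|}\,P|L_s^0|. \tag{5}
$$

*Consequently, if $L_s^0$ is square integrable, the EIF of $\mu_s$ is $L_s^0-\mu_s$.*

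This is Theorem 6 of Yang and Chen (2025), with the bound (5) added. Square integrability costs no generality. Indeed, an integrable mean-zero function is determined by its integrals against bounded mean-zero functions, so (5) shows that $L_s^0-\mu_s$ is the only possible EIF.

The idea of the proof is to pair the unperturbed regression $m_s$ with the perturbed odds $\mathcal O_{s,\epsilon}$. The first is correct under $P$ and the second is correct under $P_\epsilon$, so Lemma 2 gives the exact identity

$$
\mu_s(P_\epsilon)-\mu_s(P)=(P_\epsilon-P)\,L_s(m_s,\mathcal O_{s,\epsilon})=\epsilon\,P\big[g\,L_s(m_s,\mathcal O_{s,\epsilon})\big]. \tag{6}
$$

The factor $\epsilon$ is already explicit, so only continuity of the odds is needed.

### 3.3 Multiple Robustness

Given estimators $\hat m_s$ and $\hat{\mathcal O}_s$, which may be fitted on the same sample, set

$$
\hat\mu=\mathbb P_n\Big[R_1Y+\sum_sL_s(\hat m_s,\hat{\mathcal O}_s)\Big],\qquad
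\Delta_n=\sum_s\|\hat m_s-m_s\|\,\|\hat{\mathcal O}_s-\mathcal O_s\|.
$$

We use three assumptions.

- **(B1) Donsker classes.** Each $\hat m_s$ and each $\hat{\mathcal O}_s$ lies in a fixed, uniformly bounded Donsker class.
- **(B2) Bounded outcome.** $Y$ is bounded.
- **(B3) Product of errors.** $\Delta_n=o_P(1)$.

These are contained in assumptions (A1), (A2), and (A3) of Yang and Chen (2025), respectively. We do not need their entropy condition (A4), their bound on the true odds, or convergence of the estimators to fixed limits.

**Theorem 4 (Multiple robustness).** *Under (B1) and (B2),*

$$
|\hat\mu-\mu|\le\Delta_n+O_P(n^{-1/2}).
$$

*In particular, $\hat\mu$ is consistent under (B1)–(B3).*

The proof is the usual split into an empirical process term and a product bias (see Kennedy, 2022). It requires no case distinction according to which model is correct.

### 3.4 Recovery under MCAR

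Gaussian MMG fits a normal law to $(X_s,Z_s)$ among the donors. The fitted conditional mean $\hat m_s$ is the least squares regression of $Y$ on $(1,Z_s)$. The resulting estimator of the mean is

$$
\hat\mu_{\mathrm G}=\mathbb P_n\Big[R_1Y+\sum_sA_s\hat m_s\Big].
$$

Let $\sigma^2=\operatorname{Var}(Y)$, and let $\pi$ be the probability of a complete case. When $R$ is independent of $X$, the complete-case mean has asymptotic variance $\sigma^2/\pi$. Recall that a law is *faithful* to $G$ if its conditional independences are exactly the separations in $G$.

**Theorem 5 (Recovery under MCAR).** *Suppose that $R$ is independent of $X$ and that the law of $X$ is faithful to $G$. Then the full-data law in Theorem 1 is the true one. If also $X$ is nonsingular Gaussian and $\pi>0$, then $\sqrt n(\hat\mu_{\mathrm G}-\mu)\Rightarrow N(0,V)$ with $V\le\sigma^2/\pi$. The inequality is strict unless $\hat\mu_{\mathrm G}$ coincides with the complete-case mean.*

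This is Theorem 5 of Yang and Chen (2025), for the estimator analyzed there. Their proof replaces $\hat m_s$ by $m_s$ at the $\sqrt n$ scale and obtains $V\le\sigma^2$. That intermediate bound fails, as the next example shows, although the comparison with complete cases survives.

**Example 2.** Take $X_1-X_2$ with correlation $0<|\rho|<1$, with $X_2$ always observed and $0<\pi<1$. Formula (10) below gives $V=\sigma^2\{\rho^2+(1-\rho^2)/\pi\}$, the familiar variance of the double-sampling regression estimator. It lies strictly between $\sigma^2$ and $\sigma^2/\pi$.

## 4. Discussion

In the proof of Theorem 3, the graph only determines who the donors and recipients are. The same proof therefore applies whenever a recipient group borrows a conditional law from a disjoint donor group in which the relevant variables are observed. This includes the complete-case missing value assumption. A natural question is whether an equally short argument exists when donors are themselves partly imputed, so that the nuisance functions are nested.

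## Appendix A. Proofs

When $s$ is fixed, we drop it from $A,D,Z,m,\mathcal O$, and $L$.

### A.1 Proof of Theorem 1

Each $q_s$ is determined by $P$ at almost every boundary value of a donor, and hence, by overlap, at almost every boundary value of a recipient. Substituting (3) into (2) leaves one candidate:

$$
p(x,r)=p(x_r,r)\prod_{s\in\mathcal C(r)}q_s(x_s\mid x_{N(s)}).
$$

The sets in $\mathcal C(r)$ partition the missing coordinates, and their boundaries are observed. The product is therefore a conditional law of $x_{\bar r}$ given $x_r$. So the candidate has margin $P$, has the same donor laws $q_s$, and satisfies (2) and (3). In the absence of densities, read each factor as a probability kernel. ∎

### A.2 Proof of Lemma 2

For a function $h$ of $Z$, the definitions of $\mathcal O$ and $m$ say that

$$
P[Ah]=P[D\mathcal Oh],\qquad P[DhY]=P[Dhm]. \tag{7}
$$

In each identity, integrability on the left implies integrability on the right. By (3), $Y$ has the same conditional law given $Z$ among recipients and donors. Hence $P[D\mathcal O|Y|]=\mathbb E[A|Y|]<\infty$, and

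$$
\mu_s=P[Am]=P[D\mathcal Om]=P[D\mathcal OY].
$$

Now write

$$
L(m,b)=Am+Db(Y-m),\qquad L(a,\mathcal O)=D\mathcal OY+(A-D\mathcal O)a.
$$

In each expression, the first term has mean $\mu_s$ and the second has mean zero by (7). ∎

### A.3 Proof of Theorem 3

The tilt (4) multiplies each of the two measures defining $\mathcal O$ by a density between $1-|\epsilon|$ and $1+|\epsilon|$. So $P_\epsilon$ has overlap, and its odds satisfy

$$
|\mathcal O_\epsilon-\mathcal O|\le c\,\mathcal O,\qquad c=\frac{2|\epsilon|}{1-|\epsilon|}. \tag{8}
$$

In particular, $Am$ and $D\mathcal O_\epsilon Y$ are integrable under both $P$ and $P_\epsilon$. As this holds for every $s$, the variable $Y$ remains integrable under the full-data law of $P_\epsilon$.

Apply Lemma 2 under $P$ with $b=\mathcal O_\epsilon$, and under $P_\epsilon$ with $a=m$:

$$
\mu_s(P)=P\,L(m,\mathcal O_\epsilon),\qquad \mu_s(P_\epsilon)=P_\epsilon L(m,\mathcal O_\epsilon).
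$$

Subtracting gives (6), so the difference quotient equals $P[g\,L(m,\mathcal O_\epsilon)]$. By (8) and $AD=0$,

$$
|L(m,\mathcal O_\epsilon)-L^0|=D\,|\mathcal O_\epsilon-\mathcal O|\,|Y-m|\le c\,D\mathcal O|Y-m|\le c\,|L^0|.
$$

Since $|g|\le1$ and $Pg=0$, this proves (5). Letting $\epsilon\to0$ gives the EIF. ∎

### A.4 Proof of Theorem 4

We use two textbook facts. Pairwise sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Examples 2.10.7 and 2.10.8). Over a Donsker class, $\sup_f|(\mathbb P_n-P)f|=O_P(n^{-1/2})$.

For bounded $a,b$, expanding the definition of $L$ gives

$$
L(a,b)=L(m,b)+L(a,\mathcal O)-L(m,\mathcal O)-D(a-m)(b-\mathcal O).
$$

By Lemma 2, each of the three scores on the right has mean $\mu_s$. Therefore

$$
\mathbb P_nL(\hat m,\hat{\mathcal O})-\mu_s=(\mathbb P_n-P)L(\hat m,\hat{\mathcal O})-P\big[D(\hat m-m)(\hat{\mathcal O}-\mathcal O)\big].
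$$

The first term is $O_P(n^{-1/2})$ by (B1), (B2), and the two facts above. The second is at most $\|\hat m-m\|\,\|\hat{\mathcal O}-\mathcal O\|$ in absolute value, by the Cauchy–Schwarz inequality. Sum over the finitely many $s$ and add $(\mathbb P_n-P)[R_1Y]=O_P(n^{-1/2})$. ∎

### A.5 Proof of Theorem 5

**Recovery.** The boundary $N(s)$ separates $s$ from all remaining vertices. So $X_s$ is independent of the remaining variables given $Z_s$, and the chain rule gives

$$
p(x_{\bar r}\mid x_r)=\prod_{s\in\mathcal C(r)}p(x_s\mid x_{N(s)}).
$$

Conditioning on an event determined by $R$ changes none of these laws. Hence the true law satisfies (2) and (3), and uniqueness in Theorem 1 applies.

**Asymptotic normality.** Put $\alpha_s=PA_s$ and $\delta_s=PD_s\ge\pi$. The odds $\mathcal O_s=\alpha_s/\delta_s$ are constant, and least squares residuals sum to zero. Thus

$$
\mathbb P_n[A\hat m]=\mathbb P_nL(\hat m,\mathcal O)=\mathbb P_nL^0+\mathbb P_n[(A-D\mathcal O)(\hat m-m)].
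$$

Both $m$ and $\hat m$ are affine, and their coefficients differ by $o_P(1)$ by the law of large numbers. The last term is the inner product of this difference with $\mathbb P_n[(A-D\mathcal O)(1,Z)]$. That average has mean zero by (7), so it is $O_P(n^{-1/2})$. Writing $e_s=Y-m_s(Z_s)$ and using (1), we obtain

$$
\hat\mu_{\mathrm G}=\mathbb P_n[Y+W]+o_P(n^{-1/2}),\qquad W=\sum_s(\mathcal O_sD_s-A_s)e_s. \tag{9}
$$

Since $\mathbb E[W\mid X]=0$, the central limit theorem applies to (9) with mean $\mu$ and variance $\sigma^2+\|W\|^2$. By (1), this variance is

$$
V=\sigma^2+\sum_s\alpha_s\|e_s\|^2+\Big\|\sum_s\mathcal O_sD_se_s\Big\|^2. \tag{10}
$$

**Comparison.** Let $\alpha=\sum_s\alpha_s=P(R_1=0)\le1-\pi$. We have $\|e_s\|\le\sigma$ and

$$
\|\mathcal O_sD_se_s\|=\alpha_s\delta_s^{-1/2}\|e_s\|\le\alpha_s\sigma/\sqrt\pi.
$$

The triangle inequality now gives

$$
V\le\sigma^2\Big(1+\alpha+\frac{\alpha^2}{\pi}\Big)\le\sigma^2\Big(2-\pi+\frac{(1-\pi)^2}{\pi}\Big)=\frac{\sigma^2}{\pi}.
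$$

Equality forces $\alpha=1-\pi$, so $Y$ is observed only in complete cases. It also forces $\|e_s\|=\sigma$ whenever $\alpha_s>0$, which for Gaussian $X$ means that $Y$ is independent of $Z_s$. Every vertex of $N(s)$ is joined to vertex 1 by a path, so faithfulness then gives $N(s)=\emptyset$. Every missing $Y$ is therefore imputed by the complete-case mean, and the two estimators coincide. ∎

## Appendix B. General Submodels

Some authors require the derivative formula along every submodel that is differentiable in quadratic mean. This is not needed above, but in the bounded case it follows by crossing the nuisance functions the other way.

Suppose that $|Y|\le M$ throughout the model and that $\mathcal O\le M$ at $P$. Let $P_\epsilon$ be laws with overlap whose densities, with respect to a common dominating measure, satisfy

$$
(\sqrt{p_\epsilon}-\sqrt p)/\epsilon\to g\sqrt p/2\quad\text{in }L_2.
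$$

Choose versions of $m$, $\mathcal O$, and the perturbed regression $m_\epsilon$ that are bounded by $M$, and put $f_\epsilon=L(m_\epsilon,\mathcal O)$. Lemma 2, applied under both laws, gives

$$
\frac{\mu_s(P_\epsilon)-\mu_s(P)}{\epsilon}=\int f_\epsilon\,(\sqrt{p_\epsilon}+\sqrt p)\,\frac{\sqrt{p_\epsilon}-\sqrt p}{\epsilon}. \tag{11}
$$

With $h=\operatorname{sign}(m_\epsilon-m)$, the second identity in (7), applied under both laws, gives

$$
P[D|m_\epsilon-m|]=(P-P_\epsilon)[Dh(m_\epsilon-Y)]\le2M\int|p_\epsilon-p|\to0.
$$

The first identity in (7) then gives $P|f_\epsilon-L^0|\le2P[D\mathcal O|m_\epsilon-m|]\to0$. Because the $f_\epsilon$ are uniformly bounded, $f_\epsilon(\sqrt{p_\epsilon}+\sqrt p)\to2L^0\sqrt p$ in $L_2$. Hence (11) converges to $P[gL^0]$, as required.

## References

Y. Chen, E. H. Kennedy, and S. Balakrishnan. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

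G. Cheng, Y.-C. Chen, M. A. Smith, and Y.-Q. Zhao. Handling nonmonotone missing data with available complete-case missing value assumption. arXiv:2207.02289, 2022.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2):315–331, 1998.

O. Hines, O. Dukes, K. Diaz-Ordaz, and S. Vansteelandt. Demystifying statistical learning based on efficient influence functions. *The American Statistician*, 76(3):292–304, 2022.

E. H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

J. Levy. Tutorial: deriving the efficient influence curve for large models. arXiv:1903.01706, 2019.

R. J. A. Little. Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association*, 88(421):125–134, 1993.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

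J. M. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

A. Rotnitzky, E. Smucler, and J. M. Robins. Characterization of parameters with a mixed bias property. *Biometrika*, 108(1):231–238, 2021. Numbering as in arXiv:1904.03725.

D. O. Scharfstein, A. Rotnitzky, and J. M. Robins. Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion and rejoinder). *Journal of the American Statistical Association*, 94(448):1096–1146, 1999.

E. J. Tchetgen Tchetgen, L. Wang, and B. Sun. Discrete choice models for nonmonotone nonignorable missing data: identification and inference. *Statistica Sinica*, 28(4):2069–2088, 2018.

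A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 2000.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Yang and Y.-C. Chen. Markov missing graph: a graphical approach for missing data imputation. arXiv:2509.03410, 2025.
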